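# Scheduling Runs of an Anytime Algorithm on One Processor: The Case of Few Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

Interleaving several runs of an algorithm on one processor can reduce the expected time to the first success, but an optimal schedule may switch between the runs without end. We ask how much of its saving can be kept with at most $K$ switches. We consider $n$ independent runs with a common known runtime distribution of finite mean, and measure the saving against a single uninterrupted run. For every $n$ and $K$ we characterize exactly the share of the saving that can always be kept. It is the unique eigenvalue of a nonlinear advance-delay equation with a monotone solution. For schedules that never resume a suspended run, the share tends to $0.745\ldots$ as $n$ grows. As $K/n$ grows, the share lost in the worst case is $(\pi^2/24+o(1))(n/K)^2$, uniformly in $n$. The same constants are sharp for selecting one of $n$ i.i.d. values by $K$ non-adaptive threshold tests, when the gain is measured against a blind choice. For runs with different distributions, no positive share can be guaranteed.

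## 1. Introduction

Suppose that five robots perform independent randomized searches for one target. They share a power source, which has to be moved from robot to robot by hand. How many handovers should the operator plan?

Or suppose that a solver can be started from twenty random configurations, and that suspending a run means writing its memory to disk. Is it worth keeping the suspended runs, or is it nearly as good to discard each one and start the next?

The two situations have the same ingredients:

- A limited number of independent, statistically identical runs compete for one resource.
- The first success ends the task.
- Changing the active run is possible, but we do not want to do it often.

Finkelstein, Markovitch, and Rivlin (2003) built a framework for the first two ingredients. They derived necessary conditions on the switch points, called the *chain theorem*, and rated a schedule by its *relative quality*, the fraction of the sequential running time that it saves. In their Latin Square example, one well-placed switch lowers the average cost from 3777 steps to 1376, and the optimal schedule lowers it to 1177. Thus one switch already yields over 90% of the saving. Our question is what share $K$ switches yield in the worst case.

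Several lines of research bear on this question. With unlimited runs, restarting at a fixed cutoff is optimal (Luby, Sinclair, & Zuckerman, 1993). With limited runs and unlimited switches, the optimum is described by the Gittins index (Weber, 1992; Dumitriu, Tetali, & Winkler, 2003). Neither theory bounds the number of switches.

The closest results concern selection problems, to which ours turns out to be equivalent. In the i.i.d. prophet inequality, a gambler who sees $n$ non-negative values in turn can secure $0.745\ldots$ of the expected maximum, and this is sharp (Hill & Kertz, 1982; Kertz, 1986; Correa, Foncea, Hoeksma, Oosterwijk, & Vredeveld, 2017). Hoefer and Schewior (2023) observed that the same constant governs selection by one non-adaptive threshold test per value.

Several thresholds per value appear in auctions with bounded communication. Blumrosen, Nisan, and Segal (2007) showed that $k$ possible bids give an additive loss of order $1/k^2$ for bounded values. They also proved that priority rules are optimal for two bidders or two bids, and Kos (2012) studied the optimal mechanisms more generally. We know of no sharp distribution-free bound for general $n$ and $K$.

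This paper provides such a bound. We first show that some optimal $K$-switch schedule is a round robin (Theorem 1). Our main result, Theorem 2, determines the worst-case share for all $n$ and $K$. Its harder half is the construction of distributions that attain the bound in the limit. We then evaluate the share for $K<n$, where we meet the Hill–Kertz recursion, and for $K\gg n$. Finally, we transfer the result to threshold tests and show that the common distribution is a necessary assumption.

## 2. Motivation

Two small examples show how the value of a switch depends on the runtime distribution.

### 2.1 A Search Task Where Few Switches Suffice

In the DFS example of Finkelstein et al. (2003) there are two runs. Each takes 10, 40 or 160 steps, with probabilities $1/2$, $1/4$ and $1/4$. A single run costs 55 on average, and their schedule with four switches costs 33.75.

One switch after 10 steps gives $10+55/2=37.5$, which is 82% of this saving. Two switches give all of it: run the first process for 10 steps, the second for 40, and the first to its end. The cost is $10+25/2+45/4=33.75$.

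### 2.2 A Distribution Where One Switch Is Not Enough

Let a run succeed at rate 2 until its survival probability drops to $1-\varepsilon$, at rate 1 until it drops to $\varepsilon$, and at rate $2/3$ afterwards. The mean is 1. Switching has two uses here: collecting the good start of a fresh run, and escaping the bad tail of an old one.

Formulas (8) and (9) below show that one switch saves at most $\varepsilon/2$. Unrestricted scheduling of $n$ runs saves $(1-(1-\varepsilon)^n-\varepsilon^n)/2$. As $\varepsilon\to0$, one switch therefore keeps only $1/n$ of the saving. We will see that this is the worst case for $K=1$.

## 3. A Framework for Scheduling with Few Switches

There are $n\ge2$ processes with independent runtimes $X_1,\dots,X_n>0$. They are *$F$-equivalent*: all have the same distribution function $F$, called the *profile*. We assume that its mean $\mu$ is finite. We write $\bar F=1-F$ and $H(x)=\int_0^x\bar F$. No density is assumed.

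A *schedule* consists of non-decreasing functions $\sigma_i\ge0$ with $\sum_i\sigma_i(t)=t$, where $\sigma_i(t)$ is the time given to process $i$ by time $t$. The expected time to the first success is

$$E(\sigma)=\int_0^\infty\prod_{i=1}^n\bar F(\sigma_i(t))\,dt. \tag{1}$$

A *$K$-switch schedule* consists of at most $K+1$ *turns*. In each turn one process is active, and the last turn is never interrupted. Let $E_K$ be the infimum of (1) over these schedules, so that $E_0=\mu$. Let $E_\infty$ be the infimum over all schedules, including those that run processes at partial intensities. For $K\ge1$ we want to find

$$c_{n,K}=\inf_{F:\ E_\infty<\mu}\ \frac{\mu-E_K}{\mu-E_\infty}. \tag{2}$$

This is the worst-case ratio of the two optimal relative qualities.

We describe the progress of a process by its *level*, the probability $s=\bar F(x)$ that it has not yet succeeded. Let $x(s)=\inf\{x\ge0:\bar F(x)\le s\}$. The function $H(x(s))$ is non-increasing and lower semicontinuous on $[0,1]$. Its greatest convex minorant $T$ is called the *curve* of $F$.

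The curve is continuous and non-increasing, with $T(0)=\mu$ and $T(1)=0$. It agrees with $H(x(s))$ on a closed set $C_F$ containing 0 and 1, and is affine on each complementary interval. We have

$$H(x)\ge T(\bar F(x))\ \text{ for all }x,\qquad \bar F(x(s))=s\ \text{ for }s\in C_F. \tag{3}$$

The first relation holds because $x(\bar F(x))\le x$. For the second, suppose that $s'=\bar F(x(s))<s$. Then $x(s')=x(s)$, so $T(s')\le T(s)$. Convexity forces $T(s)=0$. Hence $x(s)=0$ and $s'=1$, a contradiction.

We write $T(s)=\int_s^1\lambda$, where $\lambda\ge0$ is non-increasing. Every bounded, positive, non-increasing $\lambda$ arises in this way. Indeed, if $U$ is uniform on $(0,1)$, then the runtime $X=\int_U^1\lambda(s)\,ds/s$ satisfies $H(x)=T(\bar F(x))$ for all $x$.

A *plan* is a schedule written in levels. All processes start at level 1. Each turn lowers one process from its current level $b$ to a level $a\le b$, and the last turn ends at level 0. The levels at which the other turns end are the *stops*. The cost of a plan is

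$$J=\sum_{\text{turns}}\bigl(T(a)-T(b)\bigr)\times(\text{product of the current levels of the other processes}). \tag{4}$$

**Claim 1** *(a) Let $C\subseteq[0,1]$ be closed and contain 0 and 1, and let $T$ be affine on each complementary interval. Then the stops of any plan can be moved into $C$ without increasing its cost.*

*(b) $E_K$ is the infimum of $J$ over plans with $K$ stops. A plan with stops in $C_F$ is realized by a schedule with expected time $J$.*

**Proof:** (a) Draw an independent uniform $\xi_i\in(0,1)$ for each process. Replace a stop $s$ of process $i$ in a complementary interval $(l,r)$ by $r$ if $\xi_i<(s-l)/(r-l)$, and by $l$ otherwise. This keeps the order of the stops of each process, and keeps the means of $s$ and $T(s)$. The factors in each term of (4) belong to different processes, so the mean cost is unchanged. Some outcome therefore costs at most $J$.

(b) A $K$-switch schedule defines a plan through $s=\bar F(x)$. Its expected time is the sum (4) with $H(x)$ in place of $T(\bar F(x))$. The products attached to successive turns of one process are non-increasing, so every $H(x)$ has a non-negative coefficient after summation by parts. By (3), the expected time is at least $J$.

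Conversely, if all stops lie in $C_F$, suspending at the times $x(s)$ gives expected time exactly $J$. By (a), such plans suffice. *Q.E.D.*

## 4. Optimal Schedules with $K$ Switches

Given $1\ge s_1\ge\dots\ge s_K\ge0$, put $s_j=1$ for $j\le0$ and $s_j=0$ for $j>K$. In the *round-robin plan*, turn $j$ lowers process $j \bmod n$ from $s_{j-n}$ to $s_j$. Its cost is

$$J(s)=\sum_{j\in\mathbb Z}\bigl(T(s_j)-T(s_{j-n})\bigr)P_j,\qquad P_j=s_{j-1}s_{j-2}\cdots s_{j-n+1}. \tag{5}$$

To compare plans, give the processes independent uniform labels $U_i\in(0,1)$. A turn that lowers process $i$ from $b$ to $a$ *succeeds* if $a<U_i\le b$. Let $W$ be the label found by the first successful turn. Since $T(a)-T(b)=\int_a^b\lambda$, formula (4) says that

$$J=\mathbb E\,\lambda(W). \tag{6}$$

For sequences $1=\alpha_0\ge\dots\ge\alpha_{n-1}\ge0$ and $\beta_1\ge\dots\ge\beta_n=1$, define

$$\Psi(\alpha,\beta)=\sum_{i=1}^{n-1}(\alpha_{i-1}-\alpha_i)(\beta_i-1)=\beta_1-1-\sum_{i=1}^{n-1}\alpha_i(\beta_i-\beta_{i+1}).$$

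The two forms show that $\Psi$ is non-decreasing in $\beta$ and non-increasing in $\alpha$.

**Lemma 1** *Let $s_1\ge\dots\ge s_K$ be the stops of a plan in sorted order, and let $s_j>u>s_{j+1}$. Then*

$$\Pr(W\le u)\ge u^n+u^n\Psi(\alpha,\beta),\qquad \alpha_i=\prod_{d=1}^{i}\frac{s_{j+d}}u,\quad \beta_i=\prod_{d=0}^{n-1-i}\frac{s_{j-d}}u, \tag{7}$$

*with equality for the round-robin plan. Consequently, the plan costs at least $J(s)$.*

**Proof:** Append turns that bring every process to level 0. This does not change $W$. Each process now has exactly one turn crossing $u$, from some $b_i>u$ to some $a_i<u$. Number the processes in the order of these turns.

We have $W\le u$ if $U_l\le a_l$ for all $l$. We also have $W\le u$ if, for some $i$,

- $U_l\le a_l$ for $l<i$,
- $a_i<U_i\le u$, and
- $U_l\le b_l$ for $l>i$.

These events are disjoint, and their total probability is

$$a_1\cdots a_n+\sum_{i=1}^n a_1\cdots a_{i-1}(u-a_i)\,b_{i+1}\cdots b_n=u^n+u^n\Psi(\alpha',\beta'),$$

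where $\alpha'_i=a_1\cdots a_i/u^i$ and $\beta'_i=b_{i+1}\cdots b_n/u^{n-i}$. Each stop belongs to only one process, so $\alpha'\le\alpha$ and $\beta'\ge\beta$. This proves (7).

In the round-robin plan, $a_i=s_{j+i}$ and $b_i=s_{j+i-n}$. All turns above $u$ precede the crossing turns, and all turns below $u$ follow them. The listed events then exhaust $\{W\le u\}$, so equality holds. The last assertion follows from (6), because $\lambda$ is non-increasing. *Q.E.D.*

**Theorem 1** *For $F$-equivalent processes with finite mean, $E_K=\min_s J(s)$. The minimum is attained by a schedule with cutoffs $x_1\le\dots\le x_K\le x_{K+1}=\infty$, in which turn $j$ runs process $j\bmod n$ until that process has received time $x_j$ in total.*

**Proof:** The equality follows from Claim 1, Lemma 1 and compactness. Round the stops of a minimizing plan into $C_F$, sort them again by Lemma 1, and realize the resulting plan. *Q.E.D.*

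This is the scheduling counterpart of the priority rules of Blumrosen et al. (2007) and Kos (2012). The unrestricted optimum is a known consequence of index theory. We include a proof, which follows Weber's (1992) argument.

**Claim 2** $E_\infty=\mathbb E\,\lambda(\max_iU_i)$.

**Proof:** Take $X_i=x(U_i)$ and a schedule with $E(\sigma)<\infty$. Let $\ell_i$ be the time allotted to process $i$ before another process first succeeds. It is independent of $U_i$, and process $i$ consumes time $\min(X_i,\ell_i)$. By (3),

$$E(\sigma)=\sum_i\mathbb E H(\ell_i)\ge\sum_i\mathbb E\,T(\bar F(\ell_i))=\mathbb E\sum_i\lambda(U_i)\mathbf 1\{X_i\le\ell_i\}\ge\mathbb E\,\lambda(\max_iU_i).$$

The last step holds because the winning process has $X_i\le\ell_i$.

Conversely, the round-robin plan with $s_j=1-j/(K+1)$ has $0\le\max_iU_i-W\le n/(K+1)$. Let $K\to\infty$ in (6), using the dominating function $\sum_i\lambda(U_i)$. *Q.E.D.*

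## 5. The Guaranteed Share of the Saving

The *gain function* of a profile is $g(s)=\mu(1-s)-T(s)$. It is continuous and concave, and vanishes at 0 and 1. The sum $\sum_j(s_{j-n}-s_j)P_j$ telescopes to 1, so (5) gives

$$\mu-J(s)=\sum_j g(s_j)(P_j-P_{j+n}). \tag{8}$$

Claim 2 and integration by parts give

$$\mu-E_\infty=G(g):=\int_0^1g(s)\,d(ns^{n-1}). \tag{9}$$

For $K=1$, the right side of (8) is $g(s_1)$. In particular, $G(g)\ge\max g$.

We choose the stops from a randomly shifted grid. This device goes back to Sas (1939), and is related to the random quantiles of Correa et al. (2017).

A *ladder* is a function $S:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$, equals 0 on $[K,\infty)$, and is continuous and strictly decreasing on $(0,K)$. It may jump at $0$ and at $K$. Take $s_j=S(j-\varphi)$ with $\varphi$ uniform on $(0,1)$. By (8), the average saving is

$$G_S(g)=\int_0^Kg(S(t))\,w_S(t)\,dt,\qquad w_S(t)=\prod_{d=1}^{n-1}S(t-d)-\prod_{d=1}^{n-1}S(t+d). \tag{10}$$

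Thus $\mu-E_K\ge G_S(g)$ for every ladder. The next lemma is the core of the paper. It says that every ladder is nearly unbeatable on some profile.

**Lemma 2** *For every ladder $S$ and every $\varepsilon>0$, there is a profile with finite mean and gain function $g\ne0$ such that $\mu-E_K\le G_S(g)+\varepsilon G(g)$.*

The proof is in Appendix A.1. It builds a profile on which a whole family of shifted grids satisfies a discrete form of the chain theorem, and then shows that all of them are global optima.

For $n=2$, the saving (8) is twice the area of a polygon inscribed in the graph of $g$, and the question belongs to plane geometry. The difficulty lies in $n\ge3$. There the cost is in general not submodular in the stops, as the products $\beta_i$ in (7) show, so the usual comparison arguments do not apply directly.

Lemma 2 gives, for every ladder,

$$\inf_g\frac{G_S(g)}{G(g)}\ \le\ c_{n,K}\ \le\ \sup_g\frac{G_S(g)}{G(g)}, \tag{11}$$

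where $g$ ranges over the non-zero gain functions. It remains to make the two sides equal.

**Lemma 3** *There are a continuous ladder $S$ and a number $c>0$ such that*

$$-c\,n\,\frac{d}{dt}S(t)^{n-1}=\prod_{d=1}^{n-1}S(t-d)-\prod_{d=1}^{n-1}S(t+d)\qquad(0<t<K). \tag{12}$$

The proof is in Appendix A.2.

**Theorem 2 (The ladder theorem)** *For all $n\ge2$ and $K\ge1$, the share $c_{n,K}$ is the unique $c$ for which (12) is solved by a continuous ladder. That is, any $n$ $F$-equivalent processes with finite mean satisfy*

$$\mu-E_K\ge c\,(\mu-E_\infty),$$

*and no larger constant has this property.*

**Proof:** Let $(S,c)$ be any solution. Substituting $s=S(t)$ in (10) gives $G_S(g)=c\,G(g)$ for every continuous $g$. By (11), $c=c_{n,K}$. A solution exists by Lemma 3. *Q.E.D.*

The ladder depends only on $n$ and $K$. For a given profile, the guarantee is reached by optimizing the single parameter $\varphi$ and rounding as in Claim 1.

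## 6. Evaluating the Share

We now evaluate $c_{n,K}$ at the two ends of the range of $K$.

### 6.1 Schedules That Only Restart

If $K\le n-1$, the schedule of Theorem 1 never returns to a process. In particular, $E_{n-1}$ is the cost of the best restart strategy limited to $n$ runs.

**Theorem 3** *Let $K\le n-1$. Then $c_{n,K}=1/(1+b)$, where $b$ is the unique number for which the recursion*

$$y_0=1,\qquad y_{j+1}=\frac{n-1}{n}\,y_j^{\,n/(n-1)}-\frac bn \tag{13}$$

*has $y_j>0$ for $j<K$ and $y_K=0$. If $n\to\infty$ and $K/n\to\gamma\in(0,1]$, then $b$ tends to the solution of*

$$I(b):=\int_0^1\frac{dy}{b+y-y\ln y}=\gamma.$$

**Proof:** Take a solution of (12), and let $y=S^{n-1}$ and $b=1/c-1$. The second product in (12) vanishes, because $t+n-1>K$. The first product, $P(t)$, equals 1 on $(0,1)$, so $y(1)=1-1/(cn)$.

For $0<t<K-1$ we have $P(t+1)=S(t)P(t)$, and hence $y'(t+1)=y(t)^{1/(n-1)}y'(t)$. Integrating gives (13) for $y_j=y(j)$. As long as they are defined, the iterates $y_1,y_2,\dots$ are strictly decreasing in $b$, so $b$ is unique.

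For fixed $b>0$, we have $n(y_j-y_{j+1})=b+y_j-y_j\ln y_j+o(1)$, uniformly in $y_j\in(0,1]$. By a Riemann sum, the recursion needs $n(I(b)+o(1))$ steps to leave $(0,1]$. The number of steps is monotone in $b$, and $I$ decreases continuously and strictly from $\infty$ to 0. The limit follows. *Q.E.D.*

For example, $c_{n,1}=1/n$, $c_{3,2}\approx0.616$ and $c_{4,3}\approx0.659$. Recursion (13) is the one that governs the i.i.d. prophet inequality, where it is run for $n$ steps (Correa et al., 2017). The equation $I(b)=1$ is that of Kertz (1986). Hence $c_{n,n-1}\to0.745\ldots$ With many runs, giving up resumption altogether forfeits at most about a quarter of the saving.

### 6.2 Schedules with Many Switches

**Theorem 4** *For all $n\ge2$ and $K\ge1$ we have $1-c_{n,K}\le15(n-1)^2/K^2$. As $K/n\to\infty$, uniformly in $n$,*

$$1-c_{n,K}=\left(\frac{\pi^2}{24}+o(1)\right)\frac{n^2}{K^2}.$$

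The proof is in Appendix A.3. It applies (11) to ladders close to $S(t)^{n-1}=\cos^2(\pi t/2K)$. For small $\delta$, keeping all but a share $\delta$ of the saving therefore takes about $0.64/\sqrt\delta$ switches per run in the worst case.

## 7. Related Setups

### 7.1 Selection by Threshold Tests

Let $V_1,\dots,V_n$ be i.i.d. values with finite mean. We fix $K$ tests in advance, each of the form "$V_i>v$" or "$V_i\ge v$". A value may be tested several times. After seeing the answers, we select one index.

**Corollary 1** *The best such strategy selects an expected value of at least*

$$\mathbb EV_1+c_{n,K}\,\bigl(\mathbb E\max_iV_i-\mathbb EV_1\bigr),$$

*and the constant is sharp for every $n\ge2$ and $K\ge1$.*

**Proof:** Write $V_i=-\lambda(U_i)$ with $\lambda$ non-increasing. The tests divide the range of each $U_i$ into intervals, and it is optimal to select the largest conditional mean. Order all the intervals by increasing mean of $\lambda$, breaking ties consistently with the order within each process. Stop at the first interval that reaches 0. This is a plan with at most $K$ stops, and by (6) the strategy has value $-J$.

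Conversely, Claim 1(a) moves the stops of any plan out of the open intervals on which $\lambda$ is constant. Each remaining stop is then a test. Thus the optimal value is $-\min J$.

Neither this rounding nor the identity $G_S=c_{n,K}G$ uses the sign of $\lambda$, which proves the bound. The functions $\lambda$ from Lemma 2 show that it is sharp. *Q.E.D.*

For $K=n(k-1)$, the round robin applies $k-1$ tests to each value. This is the information available in an auction with $k$ possible bids and threshold strategies. By Theorem 4, as $k\to\infty$, the worst-case lost share of the gain over random allocation is $(\pi^2/24+o(1))/k^2$, for any number of i.i.d. bidders. No bound on the values is needed.

### 7.2 Processes That Are Not $F$-Equivalent

For different profiles, the natural reference is the process with the smallest mean. The following example is adapted from the analysis of fixed prices in bilateral trade (Blumrosen & Dobzinski, 2021).

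**Claim 3** *For every $K$ and $\varepsilon>0$, there are two processes with different profiles for which $K$ switches keep less than a share $\varepsilon$ of the optimal saving.*

**Proof:** Let $Z_1,Z_2$ be independent standard exponential variables, and let $L\ge2$. Choose $\lambda_1,\lambda_2$ so that $\kappa_i=\lambda_i(U_i)$ are

$$\kappa_1=1+\min(Z_1,L),\qquad \kappa_2=1+L-\min(Z_2,L),$$

and build the profiles as in Section 3. Process 1 has the smaller mean. As in (6), a schedule with finitely many turns saves $\mathbb E[\kappa_1-\kappa_2;\ \text{process 2 wins}]$.

Lowering both processes through a fine common grid of values of $\kappa$ approaches the saving

$$\mathbb E(\kappa_1-\kappa_2)^+=\int_0^Le^{-z}e^{-(L-z)}dz=Le^{-L}.$$

On the other hand, the event that process 2 wins in a given turn has the form $A_1\cap A_2$, where $A_i$ depends only on $U_i$. We have $\mathbb E[Z_i\mid A_i]\le1-\ln\Pr(A_i)$. With $p=\Pr(A_1)\Pr(A_2)$, the turn therefore contributes at most $p(2-\ln p-L)\le e^{1-L}$. The share is at most $(K+1)e/L$, which tends to 0. *Q.E.D.*

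## 8. Conclusions

For $F$-equivalent runs with finite mean, we have determined the worst-case share of the optimal saving that survives a limit on switches. One equation covers all $n$ and $K$. It reduces to the Hill–Kertz recursion when runs are never resumed, and gives a quadratically small loss when they are resumed often.

The guarantee concerns relative quality, and does not bound the ratio of expected times. The finite mean matters as well. For $\bar F(x)=1/(1+x)$, every schedule with finitely many switches has infinite expected time, while simultaneous execution does not.

We leave several setups open:

- runs that may never succeed, scheduled under a deadline;
- a limit on the expected number of switches;
- more than one processor.

## Appendix A. Formal Proofs

### A.1 Proof of Lemma 2

Given a ladder $S$, we construct a profile on which no $K$-switch schedule saves much more than $G_S(g)$. Step 5 slides a family of stationary configurations past a competitor, an idea from the calculus of variations and Aubry–Mather theory (see Bangert, 1988). Steps 2 and 3 supply the monotonicity that this requires.

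**Step 1: Discretization.** Fix an integer $M\ge2$ and let $N=MK+1$. Put $S_0=1$, $S_N=0$, and $S_p=S((p-\frac12)/M)$ for $0<p<N$. These levels are strictly decreasing. For an integer $p$, let $\langle p\rangle=\min(\max(p,0),N)$.

We let $\lambda$ equal $\lambda_k$ on $(S_k,S_{k-1})$, where

$$1=\lambda_1\le\lambda_2\le\dots\le\lambda_N=2. \tag{14}$$

By Section 3, every such vector defines a profile, and its gain function is non-zero. Write $T_p=T(S_p)$.

**Step 2: Windows.** For $0\le p\le q\le N$ with $p<N$, define

$$\rho(p,q,R)=\frac{T_q-T_p+S_qR}{S_p},\qquad \hat\rho(p,q,R)=\min_{q\le r\le N}\rho(p,r,R).$$

The number $\rho(p,q,R)$ is a weighted average of $\lambda_{p+1},\dots,\lambda_q$ and $R$. We use three properties.

1. If $\lambda_{p+1}\le R\le2$, then $\lambda_{p+1}\le\hat\rho\le\rho\le2$.
2. If $p\le p'$, $q\le q'$, $R\le R'$ and $\lambda_{p'+1}\le R'$, then $\hat\rho(p,q,R)\le\hat\rho(p',q',R')$.
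3. If $q=N$ or $R\le\lambda_{q+1}$, then $\hat\rho=\rho$.

Property 1 is immediate. For property 2, raising $q$ and $R$ cannot lower $\hat\rho$. Moreover, for $r\ge q'$, the number $\rho(p,r,R')$ is an average of $\lambda_{p+1},\dots,\lambda_{p'}$ and $\rho(p',r,R')$, and the last of these is the largest. Property 3 follows from

$$S_p\bigl(\rho(p,r,R)-\rho(p,q,R)\bigr)=\sum_{k=q+1}^r(\lambda_k-R)(S_{k-1}-S_k).$$

For $1\le k\le N$, a *window at $k$* is a list

$$0\le p_1\le\dots\le p_{n-1}\le k-1,\qquad k\le q_1\le\dots\le q_{n-1}\le N.$$

Its values are $R_n=\hat R_n=\lambda_k$ and

$$R_d=\rho(p_d,q_d,R_{d+1}),\qquad \hat R_d=\hat\rho(p_d,q_d,\hat R_{d+1})\qquad(d=n-1,\dots,1).$$

Backward induction with property 1 gives

$$\lambda_{p_d+1}\le\hat R_{d+1},\qquad \lambda_{p_d+1}\le\hat R_d\le R_d\le2. \tag{15}$$

By (15) and property 2, $\hat R_1$ does not decrease when $k$ and the entries of the window are increased.

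**Step 3: Choosing the profile.** The *regular window at $k$* is

$$p_d=\langle k-1-(n-d)M\rangle,\qquad q_d=\langle k+dM\rangle.$$

Denote its values by $R^k_d$ and $\hat R^k_d$. Consider the map that replaces $\lambda_k$ by $\hat R^k_1$ for $1<k<N$ and keeps $\lambda_1$ and $\lambda_N$. It is continuous, and by Step 2 it preserves the compact convex set (14). By Brouwer's theorem it has a fixed point, which we use from now on.

We claim that $\hat R^k_d=R^k_d$ for all $k$ and $d$. By property 3, it suffices to prove that $\hat R^k_{d+1}\le\lambda_{q_d+1}$ whenever $d\le n-1$ and $q_d<N$. This is clear if $q_d+1=N$.

Otherwise, let $k'=q_d+1=k+dM+1$, so that $1<k'<N$. Let $p',q'$ be the regular window at $k'$. Then $p'_{n-d}=k$, and (15) gives

$$\hat R^{k'}_{n-d}\ge\lambda_{k+1}\ge\hat R^k_n.$$

For $1\le h<n-d$ we have

$$p'_h=\langle k-(n-d-h)M\rangle\ge p_{d+h},\qquad q'_h=\langle k+1+(d+h)M\rangle\ge q_{d+h}.$$

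Property 2, applied for decreasing $h$, gives $\hat R^{k'}_h\ge\hat R^k_{d+h}$. At $h=1$ this reads $\lambda_{k'}\ge\hat R^k_{d+1}$, which proves the claim. In particular,

$$R^k_1=\lambda_k\qquad(1<k<N). \tag{16}$$

**Step 4: Moving one stop.** A *configuration* is a non-decreasing sequence $z\in\{0,\dots,N\}^{\mathbb Z}$ that equals 0 far to the left and $N$ far to the right. Its cost $J(z)$ is (5) with $s_j=S_{z_j}$. Shifting the indices does not change the cost.

A *move at $k$* passes from one configuration to another by raising one entry $z_a$ from $k-1$ to $k$. Its window is $p_d=z_{a+d-n}$, $q_d=z_{a+d}$.

The cost (5) is affine in the pair $(s_a,T(s_a))$. The coefficient of $T(s_a)$ is $P_a-P_{a+n}$. The coefficient of $s_a$ is

$$\sum_{d=1}^{n-1}(T_{q_d}-T_{p_d})\,S_{q_1}\cdots S_{q_{d-1}}\,S_{p_{d+1}}\cdots S_{p_{n-1}}=P_aR_1-P_{a+n}\lambda_k,$$

as one sees by unrolling the recursion for $R_1$. The move lowers $s_a$ by $S_{k-1}-S_k$, and raises $T(s_a)$ by $\lambda_k$ times that amount. Hence it *saves*

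$$(S_{k-1}-S_k)\,S_{p_1}\cdots S_{p_{n-1}}\,(R_1-\lambda_k). \tag{17}$$

Let $e_k$ be the value of (17) for the regular window. By (16), $e_k=0$ for $1<k<N$. By (15), $e_1\ge0$.

*Every move at $k$ whose window is entrywise at least the regular window saves at least $e_k$.* Indeed, such a move has $R_1\ge\hat R_1\ge\hat R^k_1=R^k_1$. There are three cases.

- If $1<k<N$, then (17) is non-negative.
- If $k=1$, the product of levels equals 1 in both windows.
- If $k=N$, then $R^N_1-\lambda_N\le R_1-\lambda_N\le0$, and the product of levels is no larger than in the regular window.

**Step 5: Sliding.** Define configurations $z^i$ by $z^i_j=\langle i+jM\rangle$. Each has exactly $K$ *interior* entries, meaning entries other than 0 and $N$.

Pass from $z^i$ to $z^{i+1}$ by raising the entries one at a time, in order of decreasing $j$. All these moves have regular windows. Between $z^i$ and its shift $z^{i+M}$ there is exactly one move at each $k$. Therefore $e_1+e_N=0$.

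Now let $v$ be any configuration with $v_j=0$ for $j\le0$ and $v_j=N$ for $j>K$. Let $z$ travel by the above moves from $z^{-KM}$ to $z^i$, where $i\ge N$, and follow the entrywise maximum $y=\max(v,z)$. It starts at $v$ and ends at $z^i$.

A move of $z$ at $k$ either leaves $y$ unchanged, or causes a move of $y$ at $k$ whose window is at least the regular one. In the latter case the move saves at least $e_k$.

A move at 1 adds an interior entry, and a move at $N$ removes one. The number of interior entries of $y$ goes from at most $K$ to exactly $K$. So $y$ makes at least as many moves at 1 as at $N$. Since $e_1=-e_N\ge0$, the total saving is non-negative. Thus

$$J(v)\ge J(z^i).$$

By shift invariance, this holds for all $i$.

**Step 6: Conclusion.** By Claim 1(a) with $C=\{S_0,\dots,S_N\}$, Lemma 1 and Theorem 1, we have $E_K=J(v)$ for some $v$ as above. Let $\tilde S(t)=S_{\langle\lceil Mt\rceil\rangle}$. Averaging (8) over $z^1,\dots,z^M$ gives

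$$\mu-E_K\le\int_0^Kg(\tilde S(t))\,w_{\tilde S}(t)\,dt.$$

On $(0,K)$, the step function $\tilde S$ samples $S$ on intervals of length $1/M$. The total variation of $g\circ S$ is at most $2\max g$, so $\int_0^K|g(\tilde S)-g(S)|\le2\max g/M$. Likewise $\int|\tilde S-S|\le1/M$, so $\int_0^K|w_{\tilde S}-w_S|\le2(n-1)/M$. Both weights lie in $[0,1]$, and $\max g\le G(g)$. Hence

$$\mu-E_K\le G_S(g)+\frac{2n}{M}\,G(g).$$

Taking $M\ge2n/\varepsilon$ completes the proof. *Q.E.D.*

### A.2 Proof of Lemma 3

We need a continuous ladder that solves (12). Let $Y$ be the set of non-increasing 1-Lipschitz functions $y$ on $[0,K]$ with $y(0)=1$ and $y(K)=0$. It is non-empty, convex, and compact in the uniform norm. Extend each $y$ by constants to $\mathbb R$, and let $S=y^{1/(n-1)}$. Then $w_S$ is continuous and $0\le w_S\le1$.

For any sorted stops, $P_j=0$ when $j>K+1$, and $P_2\ge P_{K+1}$. Therefore

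$$\sum_{j=1}^K(P_j-P_{j+n})=P_1+\dots+P_n-P_{K+1}\ge P_1=1.$$

Averaging over $s_j=S(j-\varphi)$ gives $A:=\int_0^Kw_S\ge1$.

It follows that the map sending $y$ to the function $t\mapsto A^{-1}\int_t^Kw_S$ takes $Y$ continuously into itself. By Schauder's theorem it has a fixed point. This fixed point satisfies (12) with $c=A/n$.

It remains to check that $y$ is strictly decreasing. Suppose that it is constant on a maximal interval $[l,r]\subseteq[0,K]$ with $l<r$. Then $w_S=0$ on $[l,r]$. Since $w_S(t)\ge y(t-1)-y(t+1)$, the function $y$ is constant on $[l-1,r+1]$. Maximality forces $l=0$ and $r=K$, which is impossible. *Q.E.D.*

### A.3 Proof of Theorem 4

We estimate $1-c_{n,K}$ from both sides. For a ladder $S$, let $L_S(u)$ be the average over $\varphi$ of $\Pr(W\le u)-u^n$ in the round-robin plan. Let $\nu=-d\lambda$, a non-negative measure on $(0,1)$. By (6), Claim 2 and Tonelli's theorem,

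$$G(g)-G_S(g)=\int L_S(u)\,d\nu(u),\qquad G(g)=\int(u-u^n)\,d\nu(u).$$

Thus (11) implies

$$\inf_{0<u<1}\frac{L_S(u)}{u-u^n}\le1-c_{n,K}\le\sup_{0<u<1}\frac{L_S(u)}{u-u^n}. \tag{18}$$

Put $m=n-1$, and write $S(t)^m=y(t)=\cos^2\theta(t)$ with $0\le\theta\le\pi/2$. For $u=S(t)$ with $0<t<K$, we have $u-u^n=u\sin^2\theta$. The stops around $u$ are $s_{j+d}=S(t+d-\phi)$, where $\phi$ is uniform on $(0,1)$. By Lemma 1, $L_S(u)=u^n\,\mathbb E\Psi(\alpha,\beta)$.

**A rough estimate.** Suppose that $\theta$ changes by at most $\delta$ on each of $[t-m,t]$ and $[t,t+m]$. Let $A=y(t)-y(t+m)$ and $B=y(t-m)-y(t)$. Then

$$\Psi\le(1-\alpha_m)(\beta_1-1)\le AB/y^2.$$

Suppose that $\theta\ge\pi/4$. Convexity of $\cos^2$ on $[\pi/4,\pi/2]$ gives $A\le\min(y,\delta\sin2\theta)$. Taylor's formula gives $B\le\delta\sin2\theta+\delta^2$. Hence

$$AB\le\delta^2\sin^22\theta+\delta^2y\le6\delta^2y(1-y).$$

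The case $\theta\le\pi/4$ is symmetric. In both cases,

$$L_S(u)\le6\delta^2(u-u^n). \tag{19}$$

Taking $\theta(t)=\pi t/2K$ on $[0,K]$ gives $1-c_{n,K}\le6(\pi m/2K)^2\le15m^2/K^2$.

**A fine estimate.** Fix $\varepsilon\in(0,\pi/8)$. Suppose that $\theta(t)\in[\varepsilon,\pi/2-\varepsilon]$, and that $\theta$ has constant speed $\omega$ on $[t-m,t+m]$, where $n\omega\to0$. The constants in $O(\cdot)$ below depend only on $\varepsilon$.

Let $\eta=2\omega\tan\theta/m$. For $|r|\le m$ we have $\ln(S(t+r)/u)=-\eta r(1+O(n\omega))$. Since $\eta m^2=O(n\omega)$, all $\alpha_i$ and $\beta_i$ are $1+O(n\omega)$. Up to factors $1+O(n\omega)$, it follows that

$$\alpha_{i-1}-\alpha_i=\eta(i-\phi),\qquad \beta_i-1=\eta\sum_{d=0}^{m-i}(d+\phi).$$

Grouping the terms by $r=i+d$, we get

$$\int_0^1\sum_{i=1}^m\sum_{d=0}^{m-i}(i-\phi)(d+\phi)\,d\phi=\sum_{r=1}^m\int_0^r(r-x)x\,dx=\frac{m^2n^2}{24}.$$

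Since $u^n\tan^2\theta=u-u^n$, we obtain

$$L_S(u)=(1+O(n\omega))\,\frac{n^2\omega^2}{6}\,(u-u^n). \tag{20}$$

By the monotonicity of $\Psi$, (20) remains an upper bound if the stops are moved towards $u$. It remains a lower bound if they are moved away from $u$.

**The upper bound.** Let $\theta$ go from 0 to $\pi/2$, with speed $\omega/6$ within $2\varepsilon$ of either endpoint and speed $\omega$ elsewhere. Thus $K\omega=\pi/2+20\varepsilon$. Take $K/n$ so large that $n\omega<\varepsilon/2$.

If $\theta(t)$ is within $\varepsilon$ of an endpoint, apply (19) with $\delta=m\omega/6$. Otherwise apply (20) as an upper bound. By (18),

$$1-c_{n,K}\le(1+o(1))\,\frac{(\pi/2+20\varepsilon)^2}{6}\cdot\frac{n^2}{K^2}.$$

**The lower bound.** Let $\theta(t)=\varepsilon+\omega t$ on $(0,K)$, with $K\omega=\pi/2-2\varepsilon$. This ladder jumps at both ends, which only moves stops away from $u$. By (20) and continuity,

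$$L_S(u)\ge\kappa(u-u^n)\quad\text{on }[S(K^-),S(0^+)],\qquad \kappa=(1-o(1))\,n^2\omega^2/6<1.$$

The intervals $(0,S(K^-))$ and $(S(0^+),1)$ contain no stops, so $\Pr(W\le u)$ is affine on each. On each of them $L_S(u)-\kappa(u-u^n)$ is therefore concave. It is non-negative at both ends, and hence throughout. By (18),

$$1-c_{n,K}\ge(1-o(1))\,\frac{(\pi/2-2\varepsilon)^2}{6}\cdot\frac{n^2}{K^2}.$$

The error terms are $O(n/K)$, with constants that depend only on $\varepsilon$. Letting $\varepsilon\to0$ completes the proof. *Q.E.D.*
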